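# Can Nonlinear Blind Source Separation Be Performed with a Recording Time Independent of the Mixing Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear blind source separation (BSS) can be performed with signal invariants whose values do not depend on the mixing function. This paper asks whether the required recording time can also be independent of that function. For $N\ge3$ sources it cannot. Consider independent smooth sources in general position, any recording time, and any procedure. There is a smooth mixing function, fixed before the data are drawn, under which the procedure estimates one source essentially no better than a guess made without data. This function is a volume-preserving diffeomorphism if $N\ge4$, and an embedding that uses four sensors if $N=3$. For two sources the answer is the opposite. Suppose that they are bounded, stationary, separable in $(s,\dot s)$-space, and satisfy stated regularity and decorrelation conditions. Then a noiseless continuous recording of length $T$ determines them, up to permutation and monotone transformations, with error $O(T^{-1/2})$ simultaneously for all one-to-one mixing functions. This rate is optimal over that class of sources.

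## I. Introduction

A recording of several unrelated processes is usually distorted by the instrument that makes it. If the distortion is linear, it need not cost anything: equivariant algorithms separate the sources with the same accuracy for every invertible mixing matrix [4]. This paper investigates when the same is possible for nonlinear distortions.

Let $N$ sources be observed through an unknown one-to-one function,
$$x(t)=f[s(t)],\qquad 0\le t\le T. \tag{1}$$
Levin [1]–[3] defines the sources by the factorization of their density in $(s,\dot s)$-space,
$$\rho_S(s,\dot s)=\prod_{k=1}^N\rho_k(s_k,\dot s_k). \tag{2}$$
In [1], they are constructed from scalar invariants of local velocity correlations. The values of these invariants do not depend on $f$. Their estimates do, because they are averages over neighborhoods in the measurement space. Since the main advantage claimed in [1] is a smaller data requirement, it is natural to ask whether any method can make that requirement independent of $f$.

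The answer depends on $N$.

1. For three or more sources in general position, no procedure can do so, even if it knows the law of the sources (Theorem 2 and its corollary). The counterexample uses four sensors for $N=3$, and $N$ sensors for $N\ge4$.
2. Two sources satisfying conditions (A1)–(A4) below can be separated with error $O(T^{-1/2})$, using only the times at which the signal repeats a value (Theorem 1). The mixing function need not even be continuous.
3. Under the same conditions, the rate $T^{-1/2}$ cannot be improved, even if $f$ is one of two known diffeomorphisms (Theorem 3).

Other approaches use diffusion maps [5], slow features [6], temporal contrasts [7], or signature cumulants [8]. The last of these is consistent for a fixed, sufficiently smooth mixing function. The finite-sample bounds in [9], [10] concern restricted function classes, and the lower bound in [10] varies the sources while holding the mixing fixed. To our knowledge, neither a rate that is uniform over all mixing functions nor a proof that none exists has been published. It is elementary that a smooth trajectory without self-intersections can be straightened by a diffeomorphism chosen *afterward*. That does not constrain a general procedure in (1), where $f$ is fixed first and the random trajectory then explores it.

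Several ideas are borrowed. The limiting eigenproblem in Section II is that of slow feature analysis [6], and the final contrast is a standard one for linear BSS [11]. Signals have been reconstructed from thresholded recurrences in [12]. The proof of Theorem 1 uses box crossings as in planar percolation, a multiscale comparison as in quantitative homogenization [13], and a duality step of Aubin–Nitsche type. Theorem 2 uses almost invariant priors, in the spirit of the Hunt–Stein theorem [14].

Section II gives the two-source method. Section III constructs the counterexample, and Section IV discusses the scope of the results. The appendices treat higher dimensions, prove two estimates, and establish optimality.

## II. Method

Let $s(t)$ be a stationary process in $Q=[0,1]^2$ with locally Lipschitz paths. A *domino* of size $h$ is an axis-parallel $h\times2h$ or $2h\times h$ rectangle in $Q$. A *strand* of that domino is a time interval of length at most $Kh$ during which $s$ stays in the domino and joins its short sides. Here $K$ is the constant in the following conditions.

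**(A1) Separability.** At each time, $(s_1,\dot s_1)$ and $(s_2,\dot s_2)$ are independent. The density $\rho_k$ of $s_k$ and the correlation $\gamma_k(y)=E[\dot s_k^2\mid s_k=y]$ are positive and $C^1$ on $[0,1]$.

**(A2) Regularity.** On $[0,2]$, $\dot s=\dot s(0)+A+M$, where $A$ is adapted and of finite variation, and $M$ is a martingale. The initial speed, the variation of $A$, and the quadratic variation of $M$ have all moments.

**(A3) Decorrelation.** Any square-integrable functions of the path before time $0$ and after time $t$ have correlation at most $Ke^{-t/K}$.

**(A4) Motion.** For $h>0$ and $0<t\le1$, $P(|s(t)-s(0)|\le h)\le K(h/t)^2$. Each domino of size $h\le1/K$ has a strand within $[0,1]$ with probability at least $h/K$.

These conditions need only hold after a monotone reparameterization of each source, since that can be absorbed into $f$. Appendix C verifies them for two independent particles bouncing in an interval.

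Take $T$ to be an integer. Write $\langle\cdot\rangle$ for the time average over $[0,T]$, and put $\|u\|^2=\langle u^2\rangle$ and $\|u\|_*^2=\|u\|^2+\|\dot u\|^2$. The procedure is as follows.

1. Form the space $\mathcal H$ of functions $u\in H^1[0,T]$ such that $u(t)=u(t')$ whenever $x(t)=x(t')$.
2. Compute orthonormal $u_n\in\mathcal H$ and eigenvalues $0=\mu_0<\mu_1\le\cdots$ satisfying $\langle\dot u_n\dot u\rangle=\mu_n\langle u_nu\rangle$ for all $u\in\mathcal H$. These are the normal modes of the network obtained by gluing the time axis to itself at the repeated values.
3. Split the list $\mu_1,\mu_2,\dots$ at every gap larger than $1/\log T$. Let $\mathcal E_1,\mathcal E_2,\dots$ be the spans of the corresponding groups of modes.
4. Let $\Delta(\sigma_1,\sigma_2)$ be the $L^2$ norm, over $(\alpha,\beta)\in[-1,1]^2$, of
$$\langle e^{i\alpha\sigma_1+i\beta\sigma_2}\rangle-\langle e^{i\alpha\sigma_1}\rangle\langle e^{i\beta\sigma_2}\rangle .$$
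Find the first $n$ for which an orthonormal pair $\sigma_1\in\mathcal E_1$, $\sigma_2\in\mathcal E_n$ has $\Delta\le1/\log T$. Output a pair minimizing $\Delta$ for that $n$. If there is no such $n$, output zero.

Because $f$ is one-to-one, $\mathcal H$ and the output depend on $s$ alone.

Let $\phi_k$ be the first nonconstant eigenfunction of
$$(\rho_k\gamma_k\phi')'=-\lambda\rho_k\phi,\qquad \phi'(0)=\phi'(1)=0, \tag{3}$$
normalized in $L^2(\rho_k)$. It changes sign exactly once, so integration of (3) shows that it is strictly monotone.

**Theorem 1.** *Assume (A1)–(A4). Up to a permutation and signs,*
$$\|\sigma_k-\phi_k(s_k)\|=O_P(T^{-1/2}),\qquad k=1,2,$$
*simultaneously for all one-to-one maps $f$ from $Q$ into any set. The bound depends only on $\rho_k$, $\gamma_k$, $K$, and the moment bounds in (A2).*

To prove this, let $\psi_0,\psi_1,\dots$ be the products of the normalized eigenfunctions of (3) for the two sources. Their summed eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, and the min–max principle gives $\lambda_l\asymp l$. For a solution of (3), the quantity $\phi^2+\gamma_k\phi'^2/\lambda$ has a logarithmic derivative bounded independently of $\lambda$. Therefore
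$$|\psi_l|\le C,\qquad|\nabla\psi_l|\le C\lambda_l^{1/2},\qquad|\nabla^2\psi_l|\le C\lambda_l .$$

Put $\Psi_l(t)=\psi_l(s(t))$, which belongs to $\mathcal H$. Stationarity gives $E[\dot s_k\mid s_k]=0$, so (A1) gives $E[\dot s_1\dot s_2\mid s]=0$. Hence, for $g\in C^1(Q)$,
$$E\big[\tfrac{d}{dt}g(s)\,\dot\Psi_l\big]=\lambda_lE[g(s)\Psi_l]. \tag{4}$$
Also, if $Z_n$ is a fixed function of the path on $[n,n+2]$, (A3) gives
$$\operatorname{Var}\Big(T^{-1}\sum_{n<T}Z_n\Big)\le CEZ_0^2/T. \tag{5}$$

Write $X\prec Y$ if, for each $\varepsilon>0$, $X\le T^\varepsilon Y$ with probability tending to one. The exceptional event may not depend on $u\in\mathcal H$ or on any index. Let $L=\lfloor T^{2/5}\rfloor$. Let $\eta_l$ be the norm, on $(\mathcal H,\|\cdot\|_*)$, of
$$r_l(u)=\langle\dot u\dot\Psi_l\rangle-\lambda_l\langle u\Psi_l\rangle .$$
The next two lemmas are proved in Appendix B. They say that the $\Psi_l$ are nearly modes of the network, and that no slow modes are missed.

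**Lemma 1.** *For each fixed $l$, $\eta_l\prec T^{-1/3}$. Moreover, $\sum_{l\le L}\eta_l^2/(1+\lambda_l)^2\prec T^{-3/5}$.*

**Lemma 2.** *With probability tending to one, every $u\in\mathcal H$ satisfies*
$$\|u\|\le2\Big(\sum_{l\le L}\langle u\Psi_l\rangle^2\Big)^{1/2}+\eta\|u\|_*,\qquad\text{where }\eta\prec T^{-1/5}.$$

*Eigenvalues.* Consider a mode whose eigenvalue $\mu_n$ is below a fixed bound. Let $\lambda$ be the nearest of the $\lambda_l$, and let $S=\{l:\lambda_l=\lambda\}$. Since
$$(\mu_n-\lambda_l)\langle u_n\Psi_l\rangle=r_l(u_n), \tag{6}$$
Lemma 1 gives
$$\sum_{l\le L,\ l\notin S}\langle u_n\Psi_l\rangle^2\prec T^{-3/5}. \tag{7}$$
By Lemma 2, the corresponding sum over $S$ is at least $1/5$. Thus (6) gives $|\mu_n-\lambda|\prec T^{-1/3}$.

At most $|S|$ modes can be associated with $\lambda$. Otherwise a unit combination of $|S|+1$ of them would be orthogonal to every $\Psi_l$ with $l\in S$, contradicting (7) and Lemma 2. Conversely, (4), (5), and the min–max principle give $\mu_n\le\lambda_n+o_P(1)$. Hence $|\mu_n-\lambda_n|\prec T^{-1/3}$ for each fixed $n$.

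*Eigenfunctions.* Fix $\lambda>0$, its index set $S$, and $k\in S$. Let $\Pi$ be the projection onto the modes indexed by $S$, and put $e=\Psi_k-\Pi\Psi_k$. By (6) and Bessel's inequality,
$$\|e\|_*^2=\sum_{n\notin S}\frac{(1+\mu_n)r_k(u_n)^2}{(\mu_n-\lambda)^2}\le C\eta_k^2\prec T^{-2/3}.$$
To sharpen this in the weaker norm, use the identity
$$(\lambda_l-\lambda)\langle e\Psi_l\rangle=r_k(\Psi_l)-r_l(e)-\sum_{n\in S}(\mu_n-\lambda)\langle u_n\Psi_k\rangle\langle u_n\Psi_l\rangle .$$
Divide by $\lambda_l-\lambda$ and take the $\ell^2$ norm over $l\le L$, $l\notin S$. By Lemma 1 and (7), the last two terms contribute $\prec T^{-1/3-3/10}$.

The first term has mean zero by (4), and
$$Tr_k(\Psi_l)=[\Psi_l\dot\Psi_k]_0^T-\int_0^T\Psi_l\,d\dot\Psi_k-\lambda\int_0^T\Psi_l\Psi_k\,dt .$$
Since $|\Psi_l|\le C$, (A2) and (5) give $Er_k(\Psi_l)^2\le C/T$ uniformly in $l$. Because $\sum(1+\lambda_l)^{-2}<\infty$, this term contributes $O_P(T^{-1/2})$.

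For $l\in S$, we have $|\langle e\Psi_l\rangle|=|\langle e(\Psi_l-\Pi\Psi_l)\rangle|\prec T^{-2/3}$. Finally, $\eta\|e\|_*\prec T^{-8/15}$. Lemma 2 therefore gives $\|e\|=O_P(T^{-1/2})$. By (5), each fixed $\mathcal E_n$ has an orthonormal basis within $O_P(T^{-1/2})$ of the corresponding $\Psi_l$.

*Selection of the sources.* Let $\Delta_\infty$ be $\Delta$ with expectations in place of time averages. The function $\Delta$ is Lipschitz in both arguments. On bounded linear combinations of finitely many $\Psi_l$, it differs from $\Delta_\infty$ by $O_P(T^{-1/2})$ uniformly. This follows by expanding the exponentials and applying (5) to each term. Also, bounded variables have analytic characteristic functions, so $\Delta_\infty=0$ only for independent pairs.

Label the sources so that the eigenvalues of $\phi_1,\phi_2$ satisfy $\nu_1\le\nu_2$.

Suppose that $\nu_1<\nu_2$. Each eigenspace with eigenvalue in $(\nu_1,\nu_2)$ is spanned by a nonconstant function of $s_1$, and hence of $\phi_1$. Step 4 rejects it. The eigenspace at $\nu_2$ is spanned by $\phi_2$ and possibly one function $\chi(s_1)$. The pair $(\phi_1,\ \phi_2\cos\theta+\chi\sin\theta)$ is independent only when $\sin\theta=0$. At $\theta=0$, the function defining $\Delta_\infty$ has derivative
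$$i\beta\,E[e^{i\beta\phi_2}]\,E[\chi e^{i\alpha\phi_1}]\not\equiv0 .$$
Thus $\Delta_\infty\ge c|\sin\theta|$.

Suppose instead that $\nu_1=\nu_2$. The candidates are rotations of $(\phi_1,\phi_2)$ through an angle $\theta$, up to signs. By the Darmois–Skitovich theorem, a nontrivial rotation of independent non-Gaussian variables is not independent. With $\varphi_k$ the characteristic function of $\phi_k$, the derivative at zero is
$$\alpha\varphi_1(\alpha)\varphi_2'(\beta)-\beta\varphi_1'(\alpha)\varphi_2(\beta).$$
This vanishes identically only for Gaussian variables, and the $\phi_k$ are bounded. Thus $\Delta_\infty\ge c|\sin2\theta|$.

In both cases the minimizing angle is within $O_P(T^{-1/2})$ of a separating angle. This proves Theorem 1. ∎

## III. Analytic Example: Concealing One of Three Sources from Four Sensors

Call a piecewise $C^1$ curve *regular* if:

- its one-sided velocities never vanish;
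- it never exactly reverses direction at a corner;
- its multiple points are finitely many transversal double points, none at a corner or endpoint.

A piecewise $C^1$ source trajectory is in *general position* if $(s_1,s_2)$ is regular and $(s_1,s_2,s_3)$ has no double point.

For example, this holds almost surely for independent stationary Gaussian sources with smooth paths and spectral densities. Each degeneracy imposes more equations than it has parameters, and Bulinskaya's lemma [15] says that a $C^1$ random map into a higher-dimensional space, with locally bounded one-point densities, almost surely misses zero. General position also holds for the bouncing particles of Appendix C.

Write $s=(q,y)$. Here $q$ consists of the first two sources if $N=3$, and of the first three if $N\ge4$.

**Theorem 2.** *Let $N\ge3$, $T<\infty$, and $\varepsilon>0$. Let $(q,y)$ and $(q,y')$ be jointly defined processes, each almost surely in general position on $[0,T]$. There is a random mixing function $f$, independent of them, such that*
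$$E\,d_{TV}\big(\operatorname{Law}[f(q,y)],\ \operatorname{Law}[f(q,y')]\big)\le\varepsilon. \tag{8}$$
*The laws are those of the entire recording with the source trajectories held fixed, and $E$ averages over those trajectories.*

*For $N=3$, $f$ is a continuous embedding of $\mathbb R^3$ in $\mathbb R^4$. For $N\ge4$, it is a volume-preserving homeomorphism of $\mathbb R^N$. If the trajectories are $C^\infty$, then $f$ is a $C^\infty$ embedding or diffeomorphism, respectively.*

**Corollary.** *Suppose also that $y$ is independent of $q$. For every measurable procedure $\sigma$ and every measurable criterion of success $\mathcal S$, there is a nonrandom $f$ of the stated type such that*
$$P[(\sigma(x),y)\in\mathcal S]\le\varepsilon+\sup_zP[(z,y)\in\mathcal S].$$
*The supremum is over outputs $z$ chosen without any data.*

To deduce the corollary, take $y'$ to be an independent copy of $y$. By (8), replacing $x$ with $f(q,y')$ changes the success probability by at most $\varepsilon$. The latter recording is independent of $y$. The inequality therefore holds on average over $f$, and hence for some fixed $f$.

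Theorem 2 also applies to testing separability, because $y'$ may depend arbitrarily on $q$. A test that accepts every mixture of $(q,y)$ with probability at least $1-\alpha$ must accept some mixture of $(q,y')$ with probability at least $1-\alpha-\varepsilon$.

The proof uses two lemmas. Let $\mathcal B$ denote $H^{d/2+1/4}(\mathbb R^d)$ in the piecewise $C^1$ case, and $\bigcap_mH^m(\mathbb R^d)$ in the smooth case. Both lemmas apply componentwise to vector-valued functions.

**Lemma 3.** *Let $q$ be a regular curve in $\mathbb R^d$. Let $b$ be Lipschitz, with $b(t)=b(t')$ whenever $q(t)=q(t')$. In the smooth case, assume that $q$ and $b$ are $C^\infty$. Then $b=\beta\circ q$ for some $\beta\in\mathcal B$.*

*Proof.* In the smooth case, the curve locally lies on one or two coordinate axes of a chart. Values $b_1,b_2$ on two axes extend as $b_1(z_1)+b_2(z_2)-b_1(0)$. A partition of unity joins the local extensions.

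In the other case, distinct branches meet at positive angles. Thus $q(t)\mapsto b(t)$ is Lipschitz in the Euclidean distance, and it has a compactly supported Lipschitz extension. Let $\beta_j$ be the mollification of that extension at scale $2^{-j}$. Let $\chi_j$ be a smooth cutoff at the same scale, equal to one on the curve. Put
$$\beta=\beta_0+\sum_{j\ge0}\chi_j(\beta_{j+1}-\beta_j).$$
The series telescopes on the curve. Its $j$th term has derivatives of order $m$ bounded by $C_m2^{j(m-1)}$, on a support of volume $O(2^{-j(d-1)})$. By interpolation, its $H^{d/2+1/4}$ norm is $O(2^{-j/4})$, which is summable. ∎

For random $(q,b)$, the extension can be chosen measurably by the Jankov–von Neumann selection theorem, since $\beta\circ q=b$ is a closed condition.

**Lemma 4.** *For any random $\beta\in\mathcal B$ and $\varepsilon>0$, there is an independent Gaussian field $F$ with*
$$E\,d_{TV}\big(\operatorname{Law}[F+\beta],\ \operatorname{Law}[F]\big)\le\varepsilon,$$
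*where $\beta$ is held fixed inside the expectation. The field is continuous, and it is $C^\infty$ in the smooth case.*

*Proof.* Let $F_0$ be a stationary Gaussian field with spectral density $1/w$. By the Cameron–Martin theorem [16] and Pinsker's inequality, shifting $\kappa F_0$ by $\beta$ changes its law in total variation by at most
$$C\kappa^{-1}\Big(\int|\hat\beta|^2w\Big)^{1/2}.$$
If this integral is almost surely finite, dominated convergence as $\kappa\to\infty$ proves the claim.

In the piecewise $C^1$ case, take $w=(1+|\xi|^2)^{d/2+1/4}$, which gives a continuous field. In the smooth case, choose $R_m\ge1$ with $P(\|\beta\|_{H^m}>R_m)\le2^{-m}$, and take
$$w(\xi)=\sum_{m\ge0}\frac{(1+|\xi|^2)^m}{m!\,R_m^2}.$$
The integral is almost surely finite by the Borel–Cantelli lemma. All moments of $1/w$ are finite, so $F_0$ is smooth. ∎

*Proof of Theorem 2 for $N=3$.* Identify $\mathbb R^4$ with $\mathbb R^2\times\mathbb C$, and set
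$$f(q,y)=\big(q,\ e^{\Theta(q)}y+F(q)\big), \tag{9}$$
where $\Theta$ and $F$ are independent complex Gaussian fields. This map is an embedding, because composition with the invertible map $(q,z)\mapsto(q,e^{-\Theta(q)}(z-F(q)))$ gives the standard inclusion.

The additive field cannot conceal differences of $y$ at the double points of $q$. The multiplicative field is used to conceal those differences. Let the double points be $q(t_i)=q(t_i')$. By general position, we can measurably choose $\alpha\in C_c^\infty(\mathbb R^2,\mathbb C)$ such that
$$e^{\alpha(q(t_i))}=\frac{y'(t_i)-y'(t_i')}{y(t_i)-y(t_i')}\qquad\text{for every }i. \tag{10}$$
By Lemma 4, choose a smooth $\Theta$ whose law changes by at most $\varepsilon/2$ on average under the shift $\alpha$.

By (10), the function
$$b=e^{\Theta(q)}\big(y'-e^{\alpha(q)}y\big)$$
has equal values at $t_i$ and $t_i'$. Lemma 3 therefore gives $b=\beta\circ q$. Apply Lemma 4 again, now treating $\Theta$ as part of the randomness of $\beta$, to choose $F$ with error $\varepsilon/2$. Along the trajectory,
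$$e^{\Theta(q)}y'+F(q)=e^{(\Theta+\alpha)(q)}y+(F+\beta)(q).$$
Remove first the shift $\beta$, conditionally on $\Theta$, and then the shift $\alpha$. The expected total variation changes by at most $\varepsilon$ in all, and the result is the recording of $(q,y)$. This proves (8). ∎

The case $N\ge4$ is in Appendix A.

## IV. Discussion

The invariance of a population quantity does not imply that it can be estimated with an invariant amount of data. A plane trajectory crosses itself, and no one-to-one sensor can conceal those crossings. Under (A1)–(A4), they suffice for separation at the optimal rate. A trajectory in general position in higher dimensions has no such coincidences. Theorem 2 shows that even procedures that are not invariant cannot compensate for their absence.

The bouncing particles of Appendix C exhibit both effects. Two of them can be separated from every continuous embedding in $\mathbb R^4$ with one recording time, whereas three cannot. Thus, for $N\ge3$ and the mixing classes of Theorem 2, a general data requirement for the method of [1], or for any successor, must depend on $f$. This is compatible with consistency for each fixed $f$, since the function in the corollary depends on $T$.

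Three limitations should be noted. First, the case of three sources and exactly three sensors is not settled here. If the multiplier in (9) is real, the ratio in (10) must be positive, so the recording reveals which branch passes over the other. Second, Theorem 1 assumes noiseless observation in continuous time. A sampling rate adequate to locate the crossings will depend on $f$. Third, the sources in Theorem 3 satisfy Levin's criterion (2) but are not independent as entire processes. A faster rate under that stronger assumption is not excluded.

## Appendix A. Concealing Sources in Data of Higher Dimensionality

Let $N\ge4$. By general position, $q=(s_1,s_2,s_3)$ is regular and has no double points. Lemma 3 gives $y'-y=\beta\circ q$. Choose an $\mathbb R^{N-3}$-valued field $F$ by Lemma 4, and set
$$f(q,y)=(q,\ y+F(q)).$$
This shear preserves volume, and its inverse is the shear by $-F$. Since $y'+F(q)=y+(F+\beta)(q)$, Lemma 4 gives (8). All $N-3$ components of $y$ are concealed simultaneously. ∎

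## Appendix B. Proofs of Lemmas 1 and 2

### 1) Grids of strands

Use dyadic cells of side $h_j=2^{-j}$, for $j_1\le j\le J$. Here $j_1$ is fixed with $h_{j_1}\le\min(1/K,1/2)$, and $h_J\asymp T^{-1}\log^5T$. At each level, consider the dominoes formed by two adjacent cells.

Divide $[0,T]$ into $m_j\asymp Th_j/\log^4T$ windows, each of length at least $\log^4T/h_j$. A window contains at least $c\log^2T/h_j$ unit intervals separated by gaps of length $\log^2T$. By (A3) and (A4), the probability that a given domino has no strand in a given window is at most
$$e^{-c\log^2T}+KTe^{-\log^2T/K}.$$
A union bound shows that, with probability tending to one, every domino has a strand in every window of its level. Fix one strand for each such pair.

Let $B(a)$ be the $5\times5$ block centered on cell $a$, truncated to $Q$. A left–right crossing and a top–bottom crossing of a rectangle must meet. Thus, for any one window, the strands of the dominoes in $B(a)$ form a connected set. They also contain a lengthwise crossing of every row and column of the block.

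Let $\omega_{j,i}(a)$ be the sum of $\int|\dot u|$ over these strands in window $i$. For $u\in\mathcal H$, it bounds the oscillation of $u$ on their union. Let $\omega_j(a)$ be its average over $i$. Each strand lasts at most $Kh_j$, and the strands have bounded overlap in time. Cauchy–Schwarz gives
$$\sum_a\omega_j(a)^2\le\frac{Ch_jT}{m_j}\|\dot u\|^2\prec\|u\|_*^2. \tag{11}$$

In each window, select a time when $s\in a$, on the strand of a horizontal domino containing $a$. Let $U_j(a)$ be the average of $u$ over these times. Regard $U_j$ as a piecewise constant function on $Q$. It depends linearly on $u$.

For touching cells, $|U_j(a)-U_j(a')|\le\omega_j(a)$. If $a'$ is a child of $a$, each selected strand through $a$ meets each strand of the vertical half of $a$ containing $a'$. Hence
$$|U_{j+1}(a')-U_j(a)|\le\omega_j(a)+\omega_{j+1}(a').$$
With $D_j=U_j-U_{j-1}$, it follows that, for $j>j_1$,
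$$\sum_aD_j(a)^2\prec\|u\|_*^2. \tag{12}$$

Interpolate the values $U_J(a)$ with a smooth partition of unity at scale $h_J$. By (11), the resulting function $\tilde U$ satisfies
$$\|\nabla\tilde U\|_{L^2(Q)}\prec\|u\|_*,\qquad\|\tilde U-U_J\|_{L^2(Q)}\prec T^{-1}\|u\|_*. \tag{13}$$

### 2) The remainder

Let $p_a=\langle1_a(s)\rangle$. At level $j$, $Ep_a\le Ch_j^2$. By (5) and (A4),
$$\sum_a\operatorname{Var}p_a\le\frac CT\iint_{[0,1]^2}P(|s(t)-s(t')|\le2h_j)\,dt\,dt'\le\frac{Ch_j}T. \tag{14}$$

Let $\tau(t)$ be the time needed to move distance $2h_J$ from $s(t)$ in the maximum norm. Follow the path forward if $t\le T/2$, and backward otherwise. Applying (A4) to the integer intervals shows that all $\tau(t)\le2$, except with probability $O(Th_J^2)$. It also gives $E\min(\tau(t),2)^2\le Ch_J^2\log T$. Thus $\|\tau\|\prec T^{-1}$.

Suppose that $s(t)$ lies in the finest-level cell $a$. During this excursion, the path crosses a row or column of $B(a)$ the short way. It therefore meets the grid of every window. Consequently, $w=u-U_J(s)$ satisfies
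$$|w(t)|\le\omega_J(a)+\int_{\text{excursion}}|\dot u| .$$
The integral is at most $\tau(t)$ times the Hardy–Littlewood maximal function of $\dot u$. It is also at most $\sqrt{2T}\|\dot u\|$.

The maximal inequality, (11), and (14) give the first bound below. Combining it with $\sup|w|\prec T^{1/2}\|u\|_*$ gives the second:
$$\langle|w|\rangle\prec T^{-1}\|u\|_*,\qquad\|w\|\prec T^{-1/4}\|u\|_*. \tag{15}$$

In particular, $|\langle U_J(s)\rangle|\prec\|u\|_*$. By (11) and (12), the oscillation of $U_J$ and the size of $U_J-U_{j_1}$ obey the same bound. Thus (12) also holds for $D_{j_1}:=U_{j_1}$.

### 3) Proof of Lemma 1

We have $r_0=0$. Fix $1\le l\le L$, omit its subscript, and put
$$\delta=T^{-2/3},\qquad Y(t)=\frac{\Psi(t+\delta)-\Psi(t)}\delta,\qquad\xi=\dot Y+\lambda\Psi .$$
Stationarity and (A2), applied to $\lfloor1/r\rfloor$ consecutive increments, give $E|\dot s(r)-\dot s(0)|^2\le Cr$ for $r\le1$. Since $\lambda\delta\le C$,
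$$E|\dot\Psi-Y|^2\le C\lambda\delta. \tag{16}$$
Condition (A2) also gives $\sup_{[0,T+1]}|\dot s|\prec1$.

Integrating by parts,
$$r(u)=\langle\dot u(\dot\Psi-Y)\rangle+T^{-1}[uY]_0^T-\langle w\xi\rangle-\langle U_J(s)\xi\rangle. \tag{17}$$
Use $\sup|u|\le C\sqrt T\|u\|_*$, $\sup|Y|\prec\lambda^{1/2}$, $\sup|\xi|\prec\lambda^{1/2}/\delta$, and (15). The two middle terms are then $\prec\lambda^{1/2}T^{-1/3}\|u\|_*$ in absolute value.

Put $\zeta_a=\langle1_a(s)\xi\rangle-E[1_a(s)\xi]$. The last average in (17) equals
$$E[U_J(s)\xi]+\sum_j\sum_aD_j(a)\zeta_a,$$
where the function $U_J$ is held fixed in the expectation.

For a deterministic $g\in C^1(Q)$, stationarity and (4) give
$$E[g(s)\xi]=E\big[\tfrac d{dt}g(s)\,(\dot\Psi-Y)\big].$$
Take $g=\tilde U$, and use (13), (16), and $E\xi^2\le C\lambda/\delta^2$. This yields $|E[U_J(s)\xi]|\prec\lambda^{1/2}T^{-1/3}\|u\|_*$.

To bound $\zeta_a$, write
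$$\int_0^11_a(s)\dot Y\,dt=\int_0^{1+\delta}H_a\,d\dot\Psi,\qquad H_a(r)=\frac1\delta\int_{[r-\delta,r]\cap[0,1]}1_a(s(t))\,dt .$$
The $H_a$ are continuous, adapted, and nonnegative, and their sum over one level is at most one. Moreover,
$$d\dot\Psi=\dot s^{\mathsf T}\nabla^2\psi\,\dot s\,dt+\nabla\psi\cdot(dA+dM).$$
Condition (A2), the martingale isometry, and (5) therefore give $E\sum_a\zeta_a^2\le C\lambda^2/T$ at each level.

By (12) and (17),
$$\eta_l\prec\lambda_l^{1/2}T^{-1/3}+\|\dot\Psi_l-Y_l\|+\sum_j\Big(\sum_a\zeta_{a,l}^2\Big)^{1/2}.$$
The right side has second moment at most $C(\lambda_lT^{-2/3}+\lambda_l^2T^{-1}\log^2T)$. Both assertions follow from Markov's inequality and $\lambda_l\asymp l$. ∎

### 4) Proof of Lemma 2

Choose $j_0$ with $h_{j_0}\asymp T^{-1/4}$. By (14), $\max_ap_a\prec T^{-1/2}$ at that level, and hence at all finer levels. Thus $\|U_{j_0}(s)\|\prec\|U_{j_0}\|_{L^2(Q)}$. For $j>j_0$, (12) shows that both $\|D_j(s)\|$ and $\|D_j\|_{L^2(Q)}$ are $\prec T^{-1/4}\|u\|_*$. Together with (13) and (15), this gives
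$$\|u\|\prec\|\tilde U\|_{L^2(Q)}+T^{-1/4}\|u\|_*. \tag{18}$$

Consider the Gram matrices of the $\Psi_l$ and of the $\lambda_l^{-1/2}\dot\Psi_l$, for $l\le L$, omitting $l=0$ in the second. By (4) and (5), their expected squared Frobenius distances from the identity are $O(L^2/T)$, which tends to zero.

Let $g$ be the projection of $\tilde U$, in $L^2(\rho_1\rho_2)$, onto $\psi_0,\dots,\psi_L$. By (12), (13), and the Gram estimates,
$$\|\tilde U-g\|_{L^2(Q)}\prec L^{-1/2}\|u\|_*,\qquad\|g(s)\|_*\prec\|u\|_*,\qquad\sup|\nabla g|\prec L^{1/2}\|u\|_* .$$
The interpolant associated with $g(s)$ differs from $g$ by at most $Ch_J\sup|\nabla g|$. Applying (18) to $u-g(s)$ therefore gives $\|u-g(s)\|\prec T^{-1/5}\|u\|_*$.

This bounds the distance from $u$ to the span of the $\Psi_l$. The first Gram estimate bounds the projection of $u$ onto that span by $2(\sum_{l\le L}\langle u\Psi_l\rangle^2)^{1/2}$. ∎

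## Appendix C. Optimality of the Two-Source Rate

**Theorem 3.** *There is $c>0$ with the following property. For every large $T$, there are two source–mixing pairs such that every procedure has, under at least one pair, probability at least $1/3$ of*
$$\min_\pi\max_k\inf_{G\ \mathrm{monotone}}\|G(\sigma_{\pi(k)})-\phi_k(s_k)\|\ge cT^{-1/2}.$$
*Both mixing functions are smooth diffeomorphisms of $Q$. Both sources satisfy (A1)–(A4), with $\rho_k=\gamma_k=1$ and constants independent of $T$.*

### 1) Construction

Choose $b\in C_c^\infty((0,1)^2)$ equal to one on $[0.4,0.6]\times[0.2,0.3]$ and zero on $[0.4,0.6]\times[0.7,0.8]$. For small $\epsilon\ge0$, let
$$g_\epsilon(x)=(x_1+\epsilon b(x),x_2),\qquad p_\epsilon(x,v)=(\det Dg_\epsilon)^2\,n(Dg_\epsilon v),$$
where $n$ is the standard Gaussian density. If $(x,\dot x)$ has density $p_\epsilon$, then $s=g_\epsilon(x)$ is uniform with an independent standard Gaussian velocity. Thus (A1) holds, and the mixing function is $g_\epsilon^{-1}$.

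Let $x$ move in straight lines and reflect at the walls. Redraw its velocity at rate
$$R_\epsilon(x,v)=1+|v|^3-v\cdot\nabla_x\log p_\epsilon=(1+|v|^3)(1+O(\epsilon)),$$
from the density $\pi_\epsilon(v\mid x)\propto(1+|v|^3)p_\epsilon(x,v)$. Since $p_\epsilon$ is even in $v$,
$$v\cdot\nabla_xp_\epsilon+R_\epsilon p_\epsilon=\pi_\epsilon\int R_\epsilon p_\epsilon\,dv .$$
This is the stationary forward equation, and $p_\epsilon$ is symmetric under reflection at the walls.

There is no explosion, since each new speed is at most one with probability bounded below. Started from $p_\epsilon$, the law is the minimal solution of the forward equation. It is therefore at most $p_\epsilon$, and equals $p_\epsilon$ because both have mass one.

### 2) Verification of (A2)–(A4)

On $[0,2]$, the joint density of the initial position, $m$ redraw times, and the velocities $v_0,\dots,v_m$ is at most $C^{m+1}\prod_ie^{-|v_i|^2/4}$. The variation of $\dot s$ is at most $C\sum_i(1+|v_i|)^2$. This proves (A2).

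If there are $m$ redraws before time $t\le1$, one flight lasts at least $t/(m+1)$. Unfold the reflections and integrate over that flight's velocity. This gives
$$P(|s(t)-s(0)|\le h)\le\sum_m\frac{C^{m+1}(m+1)^2}{m!}\,(h/t)^2,$$
which is the first part of (A4).

For (A3), start from any state and require exactly two redraws in $[0,1]$, one before time $1/4$ and one in $[1/2,3/4]$. The first new velocity gives the second redraw position a density bounded below on $Q$. The second has a density bounded below on $|v|\le1$. Free motion preserves phase-space volume, so the law at time one dominates a fixed multiple of Lebesgue measure on $Q\times\{|v|\le1\}$. This Doeblin condition implies exponential decay of maximal correlations [17].

Finally, take a small horizontal domino. Consider the states in its central square of side $h/4$ with $\dot s_1\in[4,5]$ and $|\dot s_2|\le0.1$. At any time in $[0.4,0.5]$, the probability of being in this set, with no redraw in $[0,1]$, is at least $ch^2$. For small $\epsilon$, such a path supplies a strand, and it spends at most $Ch$ in the set during $[0.4,0.5]$. The probability of a strand is therefore at least $c'h$. Vertical dominoes are treated in the same way.

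### 3) The lower bound

Let $P_\epsilon$ be the law of the recording. The jump kernel $k_\epsilon=R_\epsilon(x,v)\pi_\epsilon(v'\mid x)$ satisfies $|\log(k_\epsilon/k_0)|\le C\epsilon(1+|v'|^2)$. The likelihood formula for jump processes gives
$$\mathrm{KL}(P_0\|P_\epsilon)=\mathrm{KL}(p_0\|p_\epsilon)+T\,E_0\!\int\Big(k_0\log\frac{k_0}{k_\epsilon}-k_0+k_\epsilon\Big)dv'\le C(1+T)\epsilon^2 .$$
Take $\epsilon=c_0T^{-1/2}$, with $c_0$ small enough that $d_{TV}(P_0,P_\epsilon)\le1/4$.

It remains to show that, with $P_0$-probability tending to one, no output succeeds for both pairs. Put $\phi(y)=\sqrt2\cos\pi y$. Success for both would make two monotone functions of one output channel approximate $X=\phi(x_1)$ and $X'$, respectively. Here $X'$ is either $\phi(x_1+\epsilon b(x))$ or $\phi(x_2)$.

Between pairs of times, two such functions either never move in opposite directions or never move in the same direction. It therefore suffices to construct two measure-preserving matchings, each covering a fixed fraction of the times. Along both, $X$ and $X'$ must change by at least $c_1\epsilon$. They must move in the same direction along one matching, and in opposite directions along the other. On one of the two matchings, the four approximation errors for each pair then sum to at least $c_1\epsilon$.

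Visits to fixed small boxes supply these matchings, except for the case of opposite directions with $X'=\phi(x_1+\epsilon b(x))$. For that case, match visits to
$$[y,y+\epsilon/4]\times[0.2,0.3]\quad\text{and}\quad[y+\epsilon/2,y+3\epsilon/4]\times[0.7,0.8],$$
where $y$ runs over the multiples of $\epsilon$ in $[0.4,0.5]$. The coordinates $x_1$ and $x_1+\epsilon b(x)$ order these boxes oppositely, with margin $\epsilon/4$. Their occupation fractions have equal means of order $\epsilon$, and variances $O(\epsilon/T)$ by (5). The total discrepancy is $O_P((\epsilon T)^{-1/2})$, so a fixed fraction of the times can be matched.

For small $c$, the two success probabilities consequently sum to at most $5/4+o(1)$. This proves Theorem 3. ∎

### 4) Independent bouncing particles

Let each source move independently in $[0,1]$ and reflect at the endpoints, with its standard Gaussian velocity redrawn at unit rate. For two sources, (A1) is immediate. The checks in part 2 give (A2)–(A4), with the longest-flight and Doeblin arguments applied to each coordinate separately.

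For three or more sources, general position holds almost surely. Between redraws, $(s_1,s_2)$ is a billiard path of generic slope, and so is regular. Given the past, each new slope has a density. The new flight is therefore parallel to no earlier segment, and after its start it avoids the finitely many earlier corners, endpoints, and double points. Time reversal gives the same statement for later flights. These facts exclude all the degeneracies of $(s_1,s_2)$. Finally, $s_3$ is independent of the crossing times and almost surely takes different values at any two given distinct times.
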